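# The Exact Price of Ignorable Privacy Noise in Generalized β-models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private synthetic network can be analysed by every procedure as if it were real when its law is close in total variation to that of the model. We determine what this costs in the generalized β-model with bounded parameters. It costs nothing if and only if $\varepsilon n^{1/4}\to\infty$. Below this threshold the curator must observe $n+k$ vertices in order to publish $n$, and we find the least $k$, with its constant, over all $\varepsilon$-edge private mechanisms. If $\varepsilon=n^{-\kappa}$ with $\frac12-\frac1{4j}<\kappa<\frac12-\frac1{4j+4}$, then $k\sim4c_j/(v_*\varepsilon^2)$. Here $v_*$ is the least variance of an edge weight and $c_j$ solves a moment problem, with $c_1=2$, $c_2\approx4.38$, $c_{j+1}\ge c_j+1$ and $c_j\sim4j$. The price therefore jumps at each of the infinitely many exponents $1/4,\,3/8,\,5/12,\dots$. Laplace noise is optimal on the first interval, and a bimodal noise is optimal on the second.

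## 1 Introduction

Differential privacy [Dwork et al. (2006)] protects individuals by randomizing what is published. Users of the published data often ignore this randomization and apply methods designed for the original data. It is therefore useful to know when a release can be built so that they are right to do so.

For networks, the basic test case is the β-model, in which each vertex has its own parameter and the degree sequence is sufficient. Its maximum likelihood estimator is consistent [Chatterjee et al. (2011)] and asymptotically normal [Yan and Xu (2013)]. Hillar and Wibisono (2013) extended the model to weighted edges.

Karwa and Slavković (2016) added discrete Laplace noise to the degrees and obtained an asymptotically normal estimator after denoising. Fan, Zhang and Yan (2020) treated finite weights and showed that, for large enough $\varepsilon$, the noise may simply be ignored when finitely many parameters are estimated. They also considered skew noise, and suggested looking for better noise among differences of compound Poisson variables. Since then, Chang et al. (2024) have studied estimation from perturbed edges, and Mandal and Nandy (2026) have studied private minimax rates up to constants and logarithmic factors. These results concern particular estimators or losses, rather than the law of the whole release.

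Total variation guarantees have been studied for independent samples under the name of private sampling [Raskhodnikova et al. (2021), Ghazi et al. (2023), Cheu and Nayak (2024), Zare Moayedi et al. (2026)]. The idea of hiding privacy noise in the variance saved by extra observations appears in the Gaussian sampler of Ghazi et al. (2023). Lou et al. (2024) convert Laplace observations into nearly Gaussian ones by signed deconvolution, and our upper bound on $c_j$ is a moment version of that device. Measuring a loss of information in additional observations goes back to Le Cam (1974).

In this paper, we ask when the noise can be ignored by all procedures at once, and how many vertices must be given up when it cannot. The lower bounds hold for every private mechanism, and the upper bounds match them in the leading constant. The answer has infinitely many phases because the $n$ degrees act as $n$ replications of the noise. As $\varepsilon$ decreases, more of its moments become detectable, and each must then agree with a Gaussian moment. To our knowledge, this sequence of transitions has not been observed before, even for independent samples.

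Section 2 gives the definitions, the mechanisms and the theorems. Section 3 evaluates the constants, and Section 4 lists what remains open. The proofs are in Section 5.

## 2 Main Results

### 2.1 Notations

Fix an integer $q\ge2$ and a number $Q>0$. Let $\mathcal G_n$ be the set of undirected graphs $A=(a_{il})$ on $[n]=\{1,\dots,n\}$ with no loops and with weights in $\{0,\dots,q-1\}$. Under the generalized β-model $P_\alpha$, the weights are independent and

$$P_\alpha(a_{il}=a)\propto e^{a(\alpha_i+\alpha_l)},\qquad \alpha\in D_n=\{\alpha\in\mathbb R^n:|\alpha_i+\alpha_l|\le Q\text{ for }i\ne l\}.$$

The variance of $a_{il}$ is written $v(\alpha_i+\alpha_l)$, and $v_*=\min_{|t|\le Q}v(t)>0$.

For a graph on $[n+k]$ and $i\le n$, let $d_i$ be the degree of $i$ within $[n]$, and let $d_i^+$ be its degree in the whole graph. Their means are $m_i,m_i^+$ and their variances are $v_i,v_i^+$.

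We write $u_i$ for the coordinate vectors and $\Lambda$ for the vectors in $\mathbb Z^n$ with even sum. The Euclidean norm of a vector or tensor is $|\cdot|$, and $G$ is a standard normal variable or vector. Constants $c,C>0$ do not depend on $n$ or $\alpha$, and $\tilde O$ hides powers of $\log n$.

### 2.2 Edge Differential Privacy and Faithful Release

Two graphs are neighbors if one weight differs by one unit and all others agree. The degree sequence then has $\ell_1$-sensitivity 2, the value used by Fan et al. (2020).

**Definition 2.1.** A mechanism $\mathcal M$ is *$\varepsilon$-edge private* if $P(\mathcal M(A)\in S)\le e^\varepsilon P(\mathcal M(A')\in S)$ for all neighbors $A,A'$ and all events $S$.

**Definition 2.2.** Mechanisms $\mathcal M_n$ from $\mathcal G_{n+k}$ to $\mathcal G_n$, with $k=k_n$, are *faithful* if

$$\sup_{\alpha\in D_{n+k}}\mathrm{TV}\big(\text{law of }\mathcal M_n(A)\text{ for }A\sim P_\alpha,\ P_{(\alpha_1,\dots,\alpha_n)}\big)\to0 .$$

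On a faithful release, every test, confidence set and estimator with bounded loss performs as it would on real data, up to $o(1)$. Without privacy, $k=0$ suffices. Extra vertices can be discarded, so increasing $k$ never makes the task harder.

Call a density $f$ on $\mathbb R$ *admissible* if it is symmetric and positive and $\log f$ is 1-Lipschitz. For $j\ge1$, put

$$c_j=\inf\{s^2:\text{some admissible density has the same first }2j\text{ moments as }N(0,s^2)\}.\tag{2.1}$$

### 2.3 Mechanisms

To *complete* a vector $x\in\mathbb Z^n$, first subtract $u_1$ if its sum is odd, obtaining $x'\in\Lambda$. Then output a uniformly random graph with degree sequence $x'$, or the empty graph if there is none. Under $P_\alpha$ the graph is uniform given its degrees, so

$$\mathrm{TV}(\text{law of the completed graph},P_\alpha)\le \mathrm{TV}(\text{law of }x',\text{law of }d).\tag{2.2}$$

**Mechanism I** ($k=0$). Complete $d+e$, where the $e_i$ are independent discrete Laplace variables with $P(e_i=z)\propto e^{-\varepsilon|z|/2}$.

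**Mechanism II** ($k>0$). Choose $\gamma\in(0,1/20]$ and an admissible $f$ with variance $s^2$. Put $b=2/((1-\gamma)\varepsilon)$ and $\sigma=bs$. Divide the vertices into three *blocks* by their residues modulo 3. Lemma 5.1 provides a fixed set $\Gamma$ of pairs in $[n]$, each joining two different blocks, with at most $\gamma n$ pairs at each vertex.

1. Add discrete Laplace noise at level $\gamma\varepsilon$ to the within-block degrees. Let $\theta\in\mathbb R^{n+k}$ make the expected within-block degrees equal to these noisy values, with $\theta=0$ if there is no solution. This is the Z-estimator of Fan et al. (2020) in each block.

2. For $i\le n$, let $y_i=\sum_{l\le n,\,il\notin\Gamma}a_{il}$ and $z_i=\sum_{l>n}a_{il}$. Let $V_i$ and $U_i$ be their respective variances under $P_\theta$. Put
$$t_i=\frac{1-\sqrt{1-(1+U_i/V_i)\sigma^2/U_i}}{1+U_i/V_i},\qquad \rho_i=\frac{t_iU_i}{V_i},$$
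$$W_i=t_i(z_i-E_\theta z_i)-\rho_i(y_i-E_\theta y_i),$$
with $t_i=0$ if the radicand is negative.

3. Draw $\xi_1,\dots,\xi_n$ independently from $f$. Round each coordinate of $d+W+b\xi$ to an adjacent integer, independently and without bias. Complete the result.

The correction $W$ uses the extra vertices to lower the variance of each degree by the amount that the noise adds. Indeed, when the radicand is nonnegative,

$$(1-\rho_i)^2V_i+t_i^2U_i+\sigma^2=V_i.\tag{2.3}$$

Both mechanisms are $\varepsilon$-edge private. For the second, $t_i,\rho_i\in[0,1]$, so for fixed $\theta$ the vector $d+W$ has $\ell_1$-sensitivity at most 2. Step 3 thus costs $2/b=(1-\gamma)\varepsilon$, and Step 1 costs $\gamma\varepsilon$.

### 2.4 The Threshold and the Exact Price

We first determine when no extra vertex is needed.

**Theorem 2.1.** *Faithful $\varepsilon_n$-edge private mechanisms with $k=0$ exist if and only if $\varepsilon_nn^{1/4}\to\infty$. In that case Mechanism I is faithful.*

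**Remark 2.1.** Above the threshold, the noisy degree sequence is asymptotically sufficient in the sense of Le Cam, and a parity correction is all the denoising it needs. After that correction, the law of the entire Z-estimator is within $o(1)$ in total variation of the law of the non-private maximum likelihood estimator. The value $\varepsilon=(\log n)/n^{1/4}$ in the simulations of Fan et al. (2020) lies just above the threshold.

The main result gives the price below the threshold.

**Theorem 2.2.** *Let $j\ge1$ be an integer, let $0<\eta<1$, and let $\varepsilon=n^{-\kappa+o(1)}$ with*

$$\frac12-\frac1{4j}<\kappa<\frac12-\frac1{4j+4}.$$

*(a) If $k\ge(1+\eta)\,4c_j/(v_*\varepsilon^2)$, then faithful $\varepsilon$-edge private mechanisms exist. They are obtained from Mechanism II with suitable $f$ and $\gamma$.*

*(b) If $k\le(1-\eta)\,4c_j/(v_*\varepsilon^2)$ for infinitely many $n$, then no sequence of $\varepsilon$-edge private mechanisms is faithful.*

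The constants increase strictly, so the price jumps between every two consecutive intervals. Let $x_p$ be the largest zero of the Hermite polynomial $He_p$, orthogonal for $N(0,1)$.

**Proposition 2.1.** *For every $j\ge1$,*

$$x_{j+1}^2\le c_j\le x_{j+2}^2-1.$$

*Hence $c_{j+1}\ge c_j+1$ and $c_j\sim4j$. The Laplace density attains $c_1=2$. The bimodal density $f_a(x)\propto e^{-||x|-a|}$ attains*

$$c_2=\frac{2(a^2+2-e^{-a})}{2-e^{-a}},$$

*where $a$ is the least positive root of $(2-e^{-a})(a^4+12a^2+24-12e^{-a})=6(a^2+2-e^{-a})^2$.*

**Remark 2.2.** For $j\ge2$, no density allowed in (2.1) is infinitely divisible. Such a law with zero fourth cumulant would be Gaussian, and a Gaussian density is not admissible. The optimal noise in these phases therefore lies outside the infinitely divisible class suggested by Fan et al. (2020). Skew noise cannot improve the leading constant, since symmetric noise attains a bound that holds for all mechanisms.

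## 3 Numerical Values

The table evaluates Proposition 2.1 and involves no simulation. It uses $a\approx1.45$, $x_4^2=3+\sqrt6$, $x_5^2=5+\sqrt{10}$ and $x_6^2\approx11.05$.

| Range of $\kappa$ | Gaussian moments matched | Limit of $kv_*\varepsilon^2$ for the least $k$ |
|---|---|---|
| $\kappa<1/4$ | none | $0$ |
| $(1/4,\,3/8)$ | 2 | $8$ |
| $(3/8,\,5/12)$ | 4 | about $17.5$ |
| $(5/12,\,7/16)$ | 6 | between $21.7$ and $28.7$ |
| $(7/16,\,9/20)$ | 8 | between $32.6$ and $40.3$ |

In every phase $k=o(n)$, so a vanishing fraction of the vertices pays for privacy.

## 4 Summary and Future Study

We have found the number of extra vertices needed for faithful private release, with its leading constant, for every exponent $\kappa<1/2$ other than the transition points. The behavior inside the transition windows remains open, as does the range near $\kappa=1/2$, where the number of matched moments should grow with $n$.

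We have kept $Q$ fixed, whereas Fan et al. (2020) let it grow slowly. We also make no claim about the running time of the uniform sampling step.

## 5 Appendix: Proofs

### 5.1 Three Lemmas

The first lemma finds a Gaussian component inside the degree sequence, and replaces an $n$-dimensional local limit theorem. Extracting fair coins from lattice variables is a classical device [McDonald (1979)].

**Lemma 5.1.** *Fix $\gamma\in(0,1/20]$. For large $n$ there are a number $\omega\ge c\sqrt n$ and a set $\Gamma$ as described in Section 2.3 with the following property. Let $d^\Gamma$ be the degree sequence of the pairs in $\Gamma$. For every $\alpha\in D_n$ and $\psi:\Lambda\to[0,1]$, there is $F:\mathbb R^n\to[0,1]$ such that $h(x)=EF(x+\omega G)$ satisfies*

$$\sup_{y\in\Lambda}|E\psi(d^\Gamma+y)-h(y)|\le Cn^{-1/10},\qquad \sup_x|\nabla^ph(x)|\le\sqrt{p!}\,\omega^{-p}\quad(p\ge1).\tag{5.1}$$

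**Proof.** Let $M=\lfloor\gamma n/100\rfloor$. For each $i\le n$, choose $M$ triangles through $i$ whose two auxiliary vertices lie in the two other blocks. For each $i<n$, choose $M$ paths from $i$ to $i+1$ through an auxiliary vertex in the third block.

These gadgets can be chosen edge-disjoint by a greedy procedure that retires a vertex after $30M$ auxiliary uses. There are at most $3nM$ such uses, so at most $n/10$ vertices retire. Each vertex lies in at most $64M\le\gamma n$ chosen pairs. Each choice therefore excludes at most $n/10+2\gamma n\le n/5$ vertices of a block, and can be made. Let $\Gamma$ be the union of the gadgets.

On a triangle $i,l,p$, consider the values $(1,0,1)$ and $(0,1,0)$ of $(a_{il},a_{lp},a_{pi})$. Their degree vectors differ by $2u_i$. On a path, the values $(1,0)$ and $(0,1)$ have degree vectors differing by $u_i-u_{i+1}$. All these configurations have probability at least a constant $p_0>0$. Each gadget is thus, with probability $2p_0$, a fair coin between its two configurations.

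Let $N=2\lfloor p_0M/2\rfloor$. Outside an event of probability $O(ne^{-cn})$, each of the $2n-1$ families contains at least $N$ coins. Up to this error in total variation,

$$d^\Gamma=R+2\sum_{i\le n}B_iu_i+\sum_{i<n}B_i'(u_i-u_{i+1}),$$

where $R\in\Lambda$, the $B_i,B_i'$ have law $\mathrm{Bin}(N,\frac12)-N/2$, and all these variables are independent.

Replace $B_i$ by the nearest integer to $g_i\sim N(0,N/4)$. By Stirling's formula, the two mass functions have ratio $1+O(N^{-3/5})$ on $|x|\le N^{3/5}$, and both have mass $O(e^{-N^{1/5}})$ elsewhere. The squared Hellinger distance is $O(N^{-6/5})$ per coordinate, so the total error is $O(n^{-1/10})$.

Let $\Pi(x,\pi)$ be the point of $\pi+2\mathbb Z^n$ nearest to $x$. After the replacement,

$$d^\Gamma+y=\Pi(z+2g,\ z\bmod2),\qquad z=y+R+\sum_iB_i'(u_i-u_{i+1}).$$

The Laplacian of a path is at most $4I$. We can therefore write $2g$ as a sum of independent centered Gaussian terms,

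$$2g=\omega G+\sum_ig_i'(u_i-u_{i+1})+g'',\qquad \omega^2=N/2,\quad g_i'\sim N(0,N/8).$$

The pair $(B_i'+g_i',\,B_i'\bmod2)$ is within $O(N^{-2})$ in total variation of $B_i'+g_i'$ together with an independent fair bit. To see this, let $\mathsf T$ be the unit shift. Up to sign and translation, the two subdensities differ by $((1-\mathsf T)/2)^N$ applied to the density of $g_i'$. The operator $(1-\mathsf T)/2$ is an $L^1$ contraction, and four applications already give norm $O(N^{-2})$.

Replace all the parities by such bits, at total cost $O(1/n)$. Since $y+R\in\Lambda$, the vector $z\bmod2$ becomes a uniform vector $\pi$ of even weight, independent of everything else. The first claim follows with

$$F(x)=E\psi\Big(\Pi\big(x+R+\textstyle\sum_i(B_i'+g_i')(u_i-u_{i+1})+g'',\ \pi\big)\Big).$$

For a tensor $H$ of order $p$, the number $\omega^p\langle H,\nabla^ph(x)\rangle$ is the expectation of $F(x+\omega G)$ times a Hermite polynomial in $G$ with second moment at most $p!|H|^2$. Cauchy–Schwarz gives the second claim. ∎

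The next lemma is a form of the familiar fact that matching moments makes Gaussian mixtures close; see Wu and Yang (2020).

**Lemma 5.2.** *Let $X$ and $X'$ be random vectors in $\mathbb R^n$, each with independent coordinates. Suppose that $X_i$ and $X_i'$ have the same moments of order less than $p$, and that $Ee^{|X_i|/b},Ee^{|X_i'|/b}\le C_0$ for some $b\le\omega$. Then, for $h$ as in Lemma 5.1,*

$$\sup_x|Eh(x+X)-Eh(x+X')|\le C(p,C_0)\sqrt n\,(b/\omega)^p.$$

**Proof.** Put $\tau=b/\omega$. Let $g$ and $\tilde g$ be the densities of $G+X_i/\omega$ and $G+X_i'/\omega$, and let $\phi$ be the density of $G$. For $|x|\le1/(2\tau)$ and $|t|\le|X_i|/\omega$,

$$|\phi^{(p)}(x-t)|\le C(1+|x|)^p(1+|X_i|/b)^pe^{|X_i|/(2b)}\phi(x).$$

On this range of $x$, Taylor's formula gives $|g-\tilde g|\le C\tau^p(1+|x|)^p\phi$, and Jensen's inequality gives $g\ge c\phi$. Outside it, both densities have mass $O(\tau^{2p})$ by Markov's inequality. The squared Hellinger distance is thus $O(\tau^{2p})$. It is subadditive over coordinates, and $0\le F\le1$. ∎

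The third lemma shows that an arbitrary private mechanism must spread its errors like additive noise with a Lipschitz log-density.

**Lemma 5.3.** *Suppose $\varepsilon\to0$, $\varepsilon\sqrt n\to\infty$ and $r=r_n\to1$. Let $\alpha\in D_{n+k}$ be random, let $A\sim P_\alpha$, and let $Y\in\mathbb R^n$ be the output of an $\varepsilon$-edge private mechanism on $A$. For arbitrary functions $\mu_i$, put*

$$Z_i=\frac\varepsilon2\big(Y_i-rd_i^+-\mu_i(\alpha)\big),\qquad \nu_Z=\frac1n\sum_{i\le n}\delta_{Z_i}.$$

*Then $E\big(|\nu_Z(g')|-\nu_Z(g)\big)_+\to0$ for every nonnegative $g\in C_c^\infty(\mathbb R)$.*

**Proof.** Condition on $\alpha$; all estimates are uniform in it. Fix $\delta>0$ and put $\bar g=g+\delta$. For $z\in\mathbb R^n$ and $i<l\le n$, define $K(z)=(\nu_z(g')-\nu_z(\bar g))_+$ and

$$F_{il}=K\,\frac{\bar g(z_i)\bar g(z_l)}{\nu_z(\bar g)},\qquad H_{il}=K\,\frac{g'(z_i)\bar g(z_l)+\bar g(z_i)g'(z_l)}{2\nu_z(\bar g)}.$$

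These functions are bounded, and $F_{il}\ge0$. Shifting $z$ by $-\frac{r\varepsilon}2(u_i+u_l)$ changes $K/\nu_z(\bar g)$ by $O(\varepsilon/n)$. It therefore changes $F_{il}$ by $-\varepsilon H_{il}+o(\varepsilon)$ and $H_{il}$ by $O(\varepsilon)$.

Let $E_a$ denote expectation given $a_{il}=a$. The other weights are independent of $a_{il}$, so privacy gives

$$E_1F_{il}(Z)\le e^\varepsilon E_0F_{il}\big(Z-\tfrac{r\varepsilon}2(u_i+u_l)\big).\tag{5.2}$$

The same comparison shows that $E_a(F_{il}-H_{il})$ varies with $a$ by $O(\varepsilon)$. Hence

$$E_1F_{il}-E_0F_{il}\le\varepsilon E(F_{il}-H_{il})+o(\varepsilon).$$

The average of $F_{il}-H_{il}$ over pairs is $-K^2+O(1/n)$. The left side equals $E[w_{il}F_{il}]$, where

$$w_{il}=\frac{1(a_{il}=1)}{P(a_{il}=1)}-\frac{1(a_{il}=0)}{P(a_{il}=0)}.$$

These variables are independent, bounded and centered. The symmetric matrix they form, with zero diagonal, has expected spectral norm $O(\sqrt n)$ [Vershynin (2018), Section 4.4]. Since $F_{il}$ is a common bounded factor times $\bar g(Z_i)\bar g(Z_l)$, the average of $E[w_{il}F_{il}]$ is $O(n^{-1/2})$. Thus

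$$EK^2\le C/(\varepsilon\sqrt n)+o(1)\to0 .$$

For the other sign, take $K=(-\nu_z(g')-\nu_z(\bar g))_+$ and reverse (5.2), with $e^{-\varepsilon}$ in place of $e^\varepsilon$. Now $F_{il}+H_{il}$ averages to $-K^2+O(1/n)$, and the same bound follows. Finally let $\delta\to0$. ∎

### 5.2 Proof of Theorem 2.1

**Step 1: sufficiency.** Take $\gamma=1/20$, fix $\psi:\Lambda\to[0,1]$, and let $y=d-d^\Gamma$. The parity correction depends only on $e$, and it changes $h$ by at most $1/\omega$. Since $(y,e)$ is independent of $d^\Gamma$, Lemma 5.1 gives

$$E\psi((d+e)')-E\psi(d)=Eh(y+e)-Eh(y)+o(1).$$

We have $Ee_i=0$ and $E\exp(\varepsilon|e_i|/4)\le3$. Lemma 5.2 with $p=2$ and $X'=0$ bounds the right side by $C/(\varepsilon^2\sqrt n)+o(1)$, uniformly in $\psi$ and $\alpha$. Now apply (2.2).

**Step 2: a prior.** This step is also used for Theorem 2.2. Choose $|t_*|\le Q$ with $v(t_*)=v_*$. Take an interval of length $1/\log n$ in $[-Q/2,Q/2]$ containing $t_*/2$. Let all the $\alpha_i$ be independent with density $\pi$, one arch of a squared cosine on this interval.

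The scores $\ell_i=(\log\pi)'(\alpha_i)$ satisfy $E\ell_i^2=O(\log^2n)$. Write $\partial_i=\partial/\partial\alpha_i$, and let $Y$ be the degree sequence of the released graph. Since $\partial_i\log P_\alpha(A)=d_i^+-m_i^+$, integration by parts gives

$$E[(d_i^+-m_i^+)g]=-E[\partial_ig]-E[g\ell_i]\tag{5.3}$$

for every $g(\alpha,A,Y)$ that is Lipschitz in $\alpha$. This is the identity behind the van Trees inequality and the score attack of Cai et al. (2023).

**Step 3: necessity.** Suppose that $k=0$ and $\varepsilon n^{1/4}\not\to\infty$. Passing to a subsequence and increasing $\varepsilon$, we may assume that $\varepsilon n^{1/4}$ is constant.

Apply Lemma 5.3 with $r=1$, $\mu_i=0$, and a function $g$ with $g'-g\ge1$ near 0. With probability tending to one, a fixed fraction of the $|Z_i|$ exceed a fixed positive number. On this event $|Y-d|^2\ge cn^{3/2}$.

Let $w=(Y-d)/|Y-d|$, with $w=0$ if $Y=d$, and let $L=\langle w,d-m\rangle$. Use (5.3) with $g=w_iL$ and sum over $i$:

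$$EL^2=E[w^T\mathrm{Cov}_\alpha(d)w]-E[L\langle w,\ell\rangle]\le Cn+C(EL^2)^{1/2}\sqrt n\log n.$$

Thus $L=O_p(\sqrt n\log n)=o_p(|Y-d|)$. With probability tending to one,

$$|Y-m|^2=|d-m|^2+|Y-d|^2+2|Y-d|L\ge|d-m|^2+c'n^{3/2}.$$

Put $S(x)=n^{-3/2}(|x-m|^2-\sum_iv_i)$. The variable $S(d)$ is centered, and its variance is bounded by the Efron–Stein inequality. It is therefore tight, and

$$\liminf\,\big[E\arctan S(Y)-E\arctan S(d)\big]>0.$$

Faithfulness would force this difference to zero. ∎

### 5.3 Proof of Proposition 2.1

We use the following classical fact [Akhiezer (1965)]. If $\mu_0=1$ and the Hankel matrix $(\mu_{a+b})_{a,b=0}^j$ is positive definite, then some finitely supported probability law has moments $\mu_0,\dots,\mu_{2j}$. If the odd moments vanish, the law can be symmetrized. Convolution with such a symmetric law preserves admissibility.

**Lemma 5.4.** *Let $f$ be admissible. Suppose its moments of order less than $2j$ equal those of $N(0,s^2)$, and its moment of order $2j$ is at most the Gaussian one. For every $s_1>s$, there is an admissible density with tails $O(e^{-|x|})$ and with the first $2j+1$ moments of $N(0,s_1^2)$. In particular, $c_j\le s^2$.*

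**Proof.** For $|x|>R$, replace $f(x)$ by $f(R)e^{-(|x|-R)}\le f(x)$, and normalize. The resulting density $f_R$ is admissible, and its first $2j$ moments converge to those of $f$ as $R\to\infty$.

Divide $e^{s_1^2t^2/2}$ by the moment generating function of $f_R$, and write the quotient as $\sum_p\mu_pt^p/p!$. As $R\to\infty$, the numbers $\mu_0,\dots,\mu_{2j}$ converge to the moments of $N(0,s_1^2-s^2)$, except for a nonnegative addition to the last one. Their Hankel matrix is therefore positive definite for large $R$. Convolve $f_R$ with a symmetric finitely supported law having these moments. ∎

**Proof of Proposition 2.1.** Let $f$ and $s$ be as in (2.1), and let $P$ be a polynomial of degree at most $j$. Since $|f'|\le f$, we have $\int(P^2)'f\le\int P^2f$. Both sides may be computed under $N(0,s^2)$, which gives

$$E[G\,P(sG)^2]\le s\,E[P(sG)^2].$$

Gauss quadrature at the zeros of $He_{j+1}$ is exact up to degree $2j+1$ and has positive weights. Choose $P(s\,\cdot)$ to vanish at every node except $x_{j+1}$. This yields $s\ge x_{j+1}$.

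The Laplace density has moment generating function $1/(1-t^2)$. For the upper bound it is thus enough that the moments generated by $(1-t^2)e^{s^2t^2/2}$ have a positive definite Hankel matrix. The corresponding quadratic form is

$$E\big[(P^2-(P^2)'')(sG)\big]=s^{-2}E\big[(s^2+1-G^2)P(sG)^2\big].$$

By quadrature with $j+2$ nodes, it is positive definite when $s^2+1>x_{j+2}^2$. This proves the two bounds. The asymptotic formula follows from the classical estimate $x_p\sim2\sqrt p$.

For an admissible $f$, the function $e^xf(x)$ is nondecreasing. The absolute value of a variable with density $f$ therefore dominates a standard exponential variable, and the variance is at least 2. Hence $c_1=2$.

For $j=2$, the family $f_a$ has monotone likelihood ratio in $|x|$, so its variance increases continuously from 2 to $\infty$. Given $f$ as in (2.1), choose $a$ so that $f_a$ has the same variance.

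The ratio $f/f_a$ is nonincreasing on $[0,a]$ and nondecreasing afterwards. Unless $f=f_a$, the set $\{x\ge0:f<f_a\}$ is thus an interval, with endpoints $y_1<y_2$. If $y_2=\infty$, then $\int(x^2-y_1^2)(f-f_a)<0$, contrary to the choice of $a$. So $y_2<\infty$, and

$$\int x^4(f-f_a)=\int(x^2-y_1^2)(x^2-y_2^2)(f-f_a)\ge0.$$

It follows that $f_a$ has kurtosis at most 3. This kurtosis is 6 at $a=0$ and tends to 1 as $a\to\infty$. Hence $c_2$ is the variance of $f_a$ at the first $a$ where the kurtosis equals 3. The stated formulas follow because $\int_0^\infty x^pe^{-|x-a|}dx$ equals

$$2-e^{-a},\qquad2(a^2+2-e^{-a}),\qquad2(a^4+12a^2+24-12e^{-a})$$

for $p=0,2,4$, respectively. ∎

### 5.4 Proof of Theorem 2.2(a)

Discard vertices so that $k=\lceil(1+\eta)4c_j/(v_*\varepsilon^2)\rceil=n^{2\kappa+o(1)}$. By Lemma 5.4, choose an admissible $f$ with tails $O(e^{-|x|})$ and with the first $2j+1$ moments of $N(0,s^2)$, where $s^2<(1+\eta)c_j$. Choose $\gamma$ so that $s^2\le(1-\gamma)^3(1+\eta)c_j$. Then

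$$\sigma^2\le(1-\gamma)kv_*.\tag{5.4}$$

We first control the error $\Delta=\theta-\alpha$ of the pilot estimator.

**Lemma 5.5.** *If $w\in[-1,1]^{n+k}$ is deterministic with at most $p$ nonzero entries, then $|\langle w,\Delta\rangle|\le C\sqrt{p/n}\,\log^2n$ with probability $1-O(n^{-3})$.*

**Proof.** Work in one block. Let $J$ be the covariance matrix of its degrees, which is also the Jacobian of their mean. Since

$$x^TJx=\sum_{i<l}v(\alpha_i+\alpha_l)(x_i+x_l)^2\ge cn|x|^2,$$

the spectral norm of $J^{-1}$ is $O(1/n)$. If $Jx=y$, then $\|x\|_1\le\sqrt n\,|x|\le C\|y\|_\infty$ and $J_{ii}|x_i|\le|y_i|+C\|x\|_1$. So the $\ell_\infty$ operator norm of $J^{-1}$ is also $O(1/n)$.

Let $\delta$ be the vector of noisy degrees minus its mean. The noise has scale $O(\sqrt n)$. For each deterministic $x$, the Hoeffding and Bernstein inequalities give $|\langle x,\delta\rangle|\le C|x|\sqrt n\log n$ with probability $1-O(n^{-4})$.

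The estimating equation reads $\Delta=J^{-1}(\delta-\mathcal R(\Delta))$, where $\mathcal R$ is the Taylor remainder of the mean. On the $\ell_\infty$ ball of radius $\tau$, this remainder has size $O(n\tau^2)$ and Lipschitz constant $O(n\tau)$. With probability $1-O(n^{-3})$, the right side is therefore a contraction of the ball of radius $C\log n/\sqrt n$ into itself.

Its fixed point is the only solution, by strict convexity of the log-partition function. It satisfies $\|\Delta-J^{-1}\delta\|_\infty\le C\log^2n/n$. Now take $x=J^{-1}w$. ∎

**Step 1: reduction to a smooth function.** Fix $\psi:\Lambda\to[0,1]$ and take $h$ from Lemma 5.1. We have $d=d^\Gamma+y$, and $(y,W,\xi)$ is independent of $d^\Gamma$. Rounding and parity correction commute with translation by $\Lambda$.

The parity correction changes $h$ by at most $1/\omega$. Given everything else, the rounding errors are independent, centered and bounded. Lemma 5.2 with $p=2$ removes them at cost $O(n^{-1/2})$.

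The same lemma with $p=2j+2$ replaces $b\xi$ by $\sigma G$. The cost is

$$C\sqrt n\,(\varepsilon\sqrt n)^{-(2j+2)}=o(1),$$

because $\kappa<\frac12-\frac1{4j+4}$. By (2.2) and (5.1), it remains to show that, uniformly in $h$ and $\alpha$,

$$Eh(y+W+\sigma G)-Eh(y)\to0 .$$

**Step 2: removal of the pilot error.** A superscript $\circ$ denotes evaluation at $\alpha$ in place of $\theta$, and a bar denotes centering under $P_\alpha$. Thus $W_i^\circ=t_i^\circ\bar z_i-\rho_i^\circ\bar y_i$.

By Lemma 5.5, Hoeffding's inequality and Taylor's formula, the following hold for all $i\le n$ with probability tending to one:

$$\|\Delta\|_\infty=\tilde O(n^{-1/2}),\qquad\bar z_i=\tilde O(\sqrt k),\qquad\bar y_i=\tilde O(\sqrt n),$$

$$E_\theta z_i-E_\alpha z_i=U_i^\circ\Delta_i+\tilde O(\sqrt{k/n}),\qquad E_\theta y_i-E_\alpha y_i=V_i^\circ\Delta_i+\tilde O(1).$$

By (5.4), the radicand defining $t_i$ is at least $\gamma/2$ at both $\alpha$ and $\theta$. Hence $t_i-t_i^\circ=\tilde O(n^{-1/2})$, $\rho_i-\rho_i^\circ=\tilde O(kn^{-3/2})$ and $\rho_i=O(k/n)$. Substitution gives

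$$W_i-W_i^\circ=(t_i-t_i^\circ)\bar z_i-(\rho_i-\rho_i^\circ)\bar y_i-(t_iU_i^\circ-\rho_iV_i^\circ)\Delta_i+\tilde O(\sqrt{k/n}).$$

Since $t_i^\circ U_i^\circ=\rho_i^\circ V_i^\circ$, every term is $\tilde O(\sqrt{k/n})$. Thus $|W-W^\circ|=\tilde O(\sqrt k)=o(\omega)$. By (5.1), we may replace $W$ by $W^\circ$. We now drop the superscript.

**Step 3: interpolation.** For $0\le\lambda\le1$, define

$$X_i(\lambda)=Ey_i+(1-\lambda\rho_i)\bar y_i+\lambda t_i\bar z_i+\sigma_i(\lambda)G_i,$$

$$\sigma_i(\lambda)^2=2\lambda t_iU_i-\lambda^2t_i^2U_i(1+U_i/V_i)\ge0.$$

Then $X(0)=y$, and $X(1)=y+W+\sigma G$ by (2.3). The variance of $X_i(\lambda)$ is $V_i$ for every $\lambda$.

Write the contribution of the centered weights to $X(\lambda)$ as $\sum_e\bar a_ew_e(\lambda)$. For a pair $e=il\notin\Gamma$ in $[n]$, we have $w_e=(1-\lambda\rho_i)u_i+(1-\lambda\rho_l)u_l$. For $i\le n<l$, we have $w_e=\lambda t_iu_i$.

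A bounded centered variable $a$ satisfies the cumulant expansion

$$E[ag(a)]=Ea^2\,Eg'(a)+\tfrac12Ea^3\,Eg''(a)+O(\|g'''\|_\infty),$$

since the identity is exact for quadratic $g$. Apply it to each weight, and use Gaussian integration by parts for $G$. With dots for derivatives in $\lambda$,

$$\frac d{d\lambda}Eh(X)=\tfrac12\langle\dot\Sigma,E\nabla^2h\rangle+\tfrac12\langle H,E\nabla^3h\rangle+O\Big(n^{-2}\sum_e|\dot w_e|\Big),$$

where $\Sigma=\mathrm{Cov}(X(\lambda))$ and $H=\sum_eE\bar a_e^3\ \dot w_e\otimes w_e\otimes w_e$. The three terms are bounded as follows.

- The matrix $\dot\Sigma$ has zero diagonal and other entries $O(k/n)$. So $|\dot\Sigma|=O(k)$.
- The tensor $H$ has $n$ diagonal entries of size $O(k)$ and $O(n^2)$ further nonzero entries of size $O(k/n)$. So $|H|=O(k\sqrt n)$.
- The sum $\sum_e|\dot w_e|$ is $O(nk)$.

By (5.1), the derivative is $O(k/n)=o(1)$. Integration over $\lambda$ completes the proof. ∎

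### 5.5 Proof of Theorem 2.2(b)

Suppose that faithful private mechanisms exist. Passing to a subsequence and increasing $k$, we may assume that

$$\varepsilon^2kv_*/4\to s^2:=(1-\eta)c_j.$$

Use the prior of Section 5.2, so that $v_i=nv_*(1+o(1))$ uniformly. Let $Y$ be the released degree sequence. Put $r=(n-1)/(n+k-1)$ and

$$X_i=\frac{Y_i-m_i}{\sqrt{v_i}},\qquad T_i=\frac{r(d_i^+-m_i^+)}{\sqrt{v_i}},\qquad\zeta_i=X_i-T_i.$$

Here $T_i$ is sampling error and $\zeta_i$ is what the mechanism adds. We show that faithfulness forces Gaussian moments on $\zeta_i$, and then apply Lemma 5.3.

Given $\alpha_i$, the difference $v_i-rv_i^+$ is a linear combination of the independent, identically distributed variables $v(\alpha_i+\alpha_l)$. Its coefficients sum to zero and their squares sum to $O(k)$. Hence

$$E|v_i-rv_i^+|=O(\sqrt k).\tag{5.5}$$

**Step 1: a test that the release must pass.** Define

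$$S=\frac{\sqrt n}{\log n}\sup_{0\le t\le j}\Big|\frac1n\sum_i\cos(tX_i)-e^{-t^2/2}\Big|+\frac1n\sum_i|X_i|,\qquad\chi=\min\{1,(3-S)_+\}.$$

Consider first the case $Y=d$. Then $E_\alpha\cos(tX_i)=e^{-t^2/2}+O(n^{-1/2})$ and $E_\alpha|X_i|\le1$. Changing one weight changes each average by $O(n^{-3/2})$. The bounded differences inequality, applied on a grid of mesh $1/n$ in $t$, shows that the supremum is $O_p(\sqrt{\log n/n})$. It also shows that the last average is at most $1+o_p(1)$.

So $S\le2$ with probability tending to one for real data. By faithfulness the same holds for the release, and $E\chi\to1$.

With $A$ and $Y$ fixed, direct differentiation gives

$$\partial_iX_i=-\sqrt{v_i}+O(|X_i|),\qquad\partial_iT_i=-\frac{rv_i^+}{\sqrt{v_i}}+O(|T_i|).\tag{5.6}$$

Since $Y$ is a degree sequence, $|X_l|\le C\sqrt n$ for all $l$. It follows that $\partial_iX_l=O(n^{-1/2})$ for $l\ne i$, and that $\sum_l|\partial_iX_l|=O(\sqrt n)$. Thus $\chi$ is Lipschitz in $\alpha_i$ with a bounded constant.

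**Step 2: removal of the sampling error.** Fix $t\in[0,j]$. For $0\le\lambda\le1$, let

$$\Psi(\lambda)=\frac1n\sum_iE\big[\chi\cos(t(\zeta_i+\lambda T_i))\big].$$

Then $\Psi'(\lambda)=-\frac tn\sum_iE[(d_i^+-m_i^+)g_i]$, where $g_i=r\chi\sin(t(\zeta_i+\lambda T_i))/\sqrt{v_i}$. By (5.6),

$$-\partial_ig_i=rt\lambda\,\chi\cos(t(\zeta_i+\lambda T_i))+O\Big(\frac{1+\chi|X_i|+|T_i|}{\sqrt n}+\frac{|v_i-rv_i^+|}n\Big).$$

We have $\chi\,n^{-1}\sum_i|X_i|\le3$, $E|T_i|=O(1)$ and $E|g_i\ell_i|=O(\log n/\sqrt n)$. So (5.3) and (5.5) give

$$\Psi'(\lambda)=-rt^2\lambda\Psi(\lambda)+O(\log n/\sqrt n).$$

Hence $\Psi(0)=e^{rt^2/2}\Psi(1)+O(\log n/\sqrt n)$. The definition of $\chi$ gives $\Psi(1)=e^{-t^2/2}E\chi+O(\log n/\sqrt n)$.

Let $I$ be uniform on $[n]$ and put $\zeta=\zeta_I$. Let $E^*$ be expectation under the law reweighted by $\chi/E\chi$. With $\tau^2=1-r\sim k/n$, we have proved that

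$$E^*\cos(t\zeta)=E\cos(t\tau G)+O(\log n/\sqrt n),\tag{5.7}$$

uniformly for $0\le t\le j$.

**Step 3: Gaussian moments.** The condition $\kappa>\frac12-\frac1{4j}$ makes the error in (5.7) of order $o(\tau^{2j})$. For $p\le j$, the function $(2\sin(x/2))^{2p}=(2-2\cos x)^p$ is a linear combination of $\cos(tx)$ with $t=0,\dots,p$. Therefore

$$E^*\Big(\frac{2\sin(\zeta/2)}\tau\Big)^{2p}\to EG^{2p},\qquad p=1,\dots,j.$$

Along a subsequence, $2\sin(\zeta/2)/\tau$ converges in law. By uniform integrability, the limit has standard Gaussian even moments of order less than $2j$. By Fatou's lemma, its moment of order $2j$ is at most the Gaussian one.

Integrating (5.7) over $t\in[0,1]$ gives $E^*(1-\sin\zeta/\zeta)\to0$, so $\zeta\to0$ in probability. Hence $\zeta/\tau$ has the same limit. Since $E\chi\to1$, this convergence also holds without the reweighting.

**Step 4: the privacy constraint.** Apply Lemma 5.3 with $\mu_i=m_i-rm_i^+$. Then

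$$Z_I=\tfrac\varepsilon2\sqrt{v_I}\,\zeta=(s+o(1))\,\zeta/\tau.$$

So $Z_I$ converges in law to a probability measure $\nu$. Its even moments of order less than $2j$ are those of $N(0,s^2)$, and its moment of order $2j$ is at most the Gaussian one.

The lemma gives $|\nu(g')|\le\nu(g)$ for every nonnegative $g\in C_c^\infty$. In the sense of distributions, this says that $e^x\nu$ is nondecreasing and $e^{-x}\nu$ is nonincreasing. Thus $\nu$ has a positive density $f$ whose logarithm is 1-Lipschitz.

The density $(f(x)+f(-x))/2$ is then admissible and satisfies the hypothesis of Lemma 5.4. We conclude that $c_j\le s^2=(1-\eta)c_j$. This is impossible, since $0<c_j<\infty$ by Proposition 2.1. ∎
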